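\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption (A)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\X}{\mathfrak{X}}

\begin{document}

\title{\bf Sharp minimax lower bounds for sparse generalized linear models with bounded natural parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse generalized linear models (GLM) with a fixed design, a bounded variance function and natural parameters restricted to a fixed interval $[-C_0,C_0]$, as in logistic regression with probabilities bounded away from zero and one. Consider the designs with $p$ predictors and rank $r$ whose $2p_0$-sparse condition number is at most a fixed constant (not smaller than 2), where $2\le p_0\le r/2$ is the sparsity. We show that the smallest minimax Kullback-Leibler risk in this class is of the order
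$$
\min\left\{p_0\lambda,\ \frac{p_0\,p}{r},\ \frac{p_0^2\,\lambda}{\ln(e+r/\lambda)}\right\},
\qquad \lambda=\ln\frac{pe}{p_0}.
$$
This gives a necessary and sufficient condition for the familiar rate $p_0\ln(pe/p_0)$ to be minimax throughout the class. It holds, for example, if $p\ge r\ln r$ and $p_0\ge\ln r$. We also find the order of the largest factor by which the penalized maximum likelihood estimator of Abramovich and Grinshtein can be improved on such designs.
\end{abstract}

\section{Introduction}\label{sec:intr}

The price of searching for $p_0$ relevant predictors among $p$ candidates is well understood in Gaussian regression. If the sparse eigenvalues of the design matrix $X$ are comparable, the minimax prediction risk is of the order $p_0\ln(pe/p_0)$. See Abramovich \& Grinshtein (2010), Raskutti, Wainwright \& Yu (2011), Rigollet \& Tsybakov (2011) and Verzelen (2012).

Abramovich \& Grinshtein (2016), referred to below as AG, carried this theory over to generalized linear models (GLM) and the Kullback-Leibler risk. Like van de Geer (2008) and Rigollet (2012), they keep the variance of the response away from zero. In logistic regression this amounts to a constraint $\|X\beta\|_\infty\le C_0$ on the natural parameters. Their upper bound for a penalized maximum likelihood estimator needs no eigenvalue conditions. Their lower bound, however, {\em assumes} that the test vectors of the Gaussian proof satisfy the constraint. This assumption is restrictive: for well-conditioned designs with $p\ge n$ and $p_0=o(p)$, where $n$ is the sample size, it forces $p_0=o(\sqrt n)$. On the other hand, it cannot simply be dropped, since for the identity design the zero estimator has risk $O(p_0)$.

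In this paper we determine what remains of the lower bound without this assumption. For a fixed family and $C_0$, and for sparsity $p_0\ge2$, we find the exact order of the smallest minimax risk among well-conditioned designs with $p$ columns and rank $r$. There are three regimes. In one of them, which includes all $p\ge r\ln r$ and $p_0\ge\ln r$, the constraint does not help on any such design, and the estimator of AG is always of the minimax order. In the other two we construct designs on which it can be improved, and show that the factor of improvement is the largest possible up to a constant.

Later lower bounds for GLM do not answer this question. Lee \& Courtade (2020) obtained bounds in terms of the spectrum of $X$ for models without sparsity. Li, Yi \& Neykov (2025) expressed the minimax rate over any star-shaped subset of a cube through its local metric entropy. Our parameter set is of this kind, and the difficulty is to evaluate that entropy for an arbitrary design. Geometrically, the closest results are those of Chandar (2010) and Nelson \& Nguyen (2013) on the number of nonzero entries per column in an $r\times p$ restricted isometry of order $p_0$. With $D=p_0\ln(pe/p_0)$, their lower bounds are of the orders $\min(p_0,p/r)$ and, when $p/r\gtrsim\ln^3p$, $\min\{D/\ln(r/D),r\}$. Similar quantities appear in our rate, and we use their observation that few columns can share a pattern of large entries. A minimax bound requires more than dense columns, though: one needs exponentially many well-separated sparse combinations of columns, {\em all} of whose entries are small. We obtain them by clustering the columns in the supremum norm and applying the entropy method of discrepancy theory (Beck, 1981; Spencer, 1985). The matching designs are built from codes and from expanders of several degrees.

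Section \ref{sec:setup} describes the model and the scope of the existing bounds. Section \ref{sec:main} contains the lower bounds, the designs that attain them and the consequences for minimaxity, with logistic regression as an example. Some extensions are mentioned in Section \ref{sec:ext}. The proofs are collected in the Appendix.

\section{Sparse GLM with bounded natural parameters}\label{sec:setup}

\subsection{Notation and preliminaries}

Let $Y_1,\ldots,Y_n$ be independent with densities
$$
f_{\theta_i}(y)=\exp\left\{\frac{y\theta_i-b(\theta_i)}{a}+c(y,a)\right\},\qquad \theta=X\beta,
$$
where $a>0$ is known and $X=(x_{ij})$ is a deterministic $n\times p$ matrix of rank $r$ with columns $X_1,\ldots,X_p$. Throughout we impose the assumption of AG, with a bounded symmetric parameter space.

\begin{assumption}
All $\theta_i$ belong to $\Theta=[-C_0,C_0]$, where $0<C_0<\infty$. The function $b$ is twice differentiable, with $b''\le\cu<\infty$ on $\R$ and $b''\ge\cl>0$ on $\Theta$.
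\end{assumption}

Put $\omega^2=C_0^2\,\cu/a$, so that $\omega$ measures the width of $\Theta$ relative to the noise. Write $KL(\theta,\zeta)$ for the Kullback-Leibler divergence between the joint densities $f_\theta$ and $f_\zeta$. By Taylor's formula (AG, Lemma 1),
\begin{equation}\label{eq:equiv}
\frac{\cl}{2a}\|\theta-\zeta\|^2\le KL(\theta,\zeta)\le\frac{\cu}{2a}\|\theta-\zeta\|^2,\qquad \theta,\zeta\in\Theta^n,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. A vector is $k$-sparse if it has at most $k$ nonzero entries. For $1\le p_0\le r$, let $\cb(p_0)$ be the set of $p_0$-sparse $\beta$ with $\|X\beta\|_\infty\le C_0$. Our object of study is
$$
R(X,p_0)=\inf_{\widehat\theta}\sup_{\beta\in\cb(p_0)}\E\,KL(X\beta,\widehat\theta),
$$
with no restriction on the estimator $\widehat\theta$.

Let $\phi_{min}[k]$ and $\phi_{max}[k]$ be the extreme values of $\|X\beta\|^2$ over $k$-sparse unit vectors (the $k$-sparse eigenvalues), and let $\tau[k]=\phi_{min}[k]/\phi_{max}[k]$. The $k$-sparse condition number is $1/\tau[k]$. Finally, define
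\begin{equation}\label{eq:psi}
\lambda=\ln\frac{pe}{p_0},\qquad \Lambda=\ln\left(e+\frac r\lambda\right),\qquad D=p_0\lambda,\qquad
\Psi=p_0\min\left\{\lambda,\ \frac pr,\ \frac{p_0\lambda}{\Lambda}\right\}.
\end{equation}
For $p\ge2$ we have $\Lambda\le\ln(pe)\le D$, and hence $p_0\le\Psi\le D$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{The penalized estimator and the existing bounds}\label{subsec:old}

Suppose that any $r$ columns of $X$ are linearly independent. For a model $M\subseteq\{1,\ldots,p\}$ with $|M|\le r$, let $\widehat\beta_M$ maximize the log-likelihood $\ell(X\beta)$ over vectors supported in $M$ with $X\beta\in\Theta^n$. The procedure of AG selects the maximizer $\widehat M$ of
\begin{equation}\label{eq:pen}
\ell(X\widehat\beta_M)-\kappa\,\frac{\cu}{\cl}\,\pi(|M|),
\end{equation}
where $\kappa>16$, $\pi(0)=0$, $\pi(j)=j\ln(pe/j)$ for $0<j<r$, and $\pi(r)=r$. They proved (AG, Theorem 1 and Section 3.2) that, for a constant $C_\kappa$ depending only on $\kappa$,
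\begin{equation}\label{eq:upper}
R_{pen}(X,p_0):=\sup_{\beta\in\cb(p_0)}\E\,KL(X\beta,X\widehat\beta_{\widehat M})\le C_\kappa\,\frac{\cu}{\cl}\,\min(D,r).
\end{equation}

For $p_0\le r/2$, their Theorem 2 gives $R(X,p_0)\ge c\,(\cl/\cu)\,\tau[2p_0]D$ under the following {\em containment assumption}: $\cb(p_0)$ includes every vector that has $p_0$ entries equal to $\alpha_0$ and zeros elsewhere. Here $\alpha_0^2=c'a\lambda/(\cu\phi_{max}[2p_0])$ for a certain absolute constant $c'$. Asymptotic minimaxity is then deduced for {\em weakly collinear} designs, those with $\tau[r]$ bounded away from zero as $r\to\infty$. Both conditions are stronger than they may appear.

\begin{proposition}\label{prop}
\begin{enumerate}
\item If $p>r$, then $\tau[r]\le1/r$.
\item If $p_0\le r/2$ and the containment assumption holds, then
$\tau[2p_0]\,\lambda\le C\omega^2(n/p+n/p_0^2)$.
\end{enumerate}
\end{proposition}

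Thus weak collinearity excludes $p>n$ altogether. We only ask that $\tau[2p_0]$ be bounded away from zero, which allows $p\gg n$, and call such designs {\em well-conditioned}. By the second statement, for fixed $\omega$, $p\ge n$ and $p_0=o(p)$, a well-conditioned design can satisfy the containment assumption only if $p_0^2\lambda=O(n)$.

\section{Main results}\label{sec:main}

\subsection{Lower bounds for an arbitrary design}

The next theorem requires neither containment nor independence of every $r$ columns.

\begin{theorem}\label{th:lower}
Let Assumption (A) hold and let $X$ be any $n\times p$ matrix of rank $r$.
\begin{enumerate}
\item For $1\le p_0\le r$,
$$
R(X,p_0)\ge c\,\frac{\cl}{\cu}\,\min(1,\omega^2)\,p_0 .
$$
\item For $2\le p_0\le r$,
\begin{equation}\label{eq:lower}
R(X,p_0)\ge c\,\frac{\cl}{\cu}\,\tau[p_0]\,\min(D,\omega^2\Psi).
\end{equation}
\item For $2\le p_0\le r$, the bound (\ref{eq:lower}) also holds with $\Psi$ replaced by
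$p_0\min\{\lambda,\ \phi_{max}[p_0]/\max_{i,j}x_{ij}^2\}$.
\end{enumerate}
\end{theorem}

The first statement shows that for dense models, $p_0\asymp r$, the upper bound (\ref{eq:upper}) is sharp without any condition on collinearity. The third gives the full rate $D$ for well-conditioned designs whose entries are $O(\lambda^{-1/2})$ times the column norms. The second is the main one. It involves no information on individual entries of $X$, and depends on the rank rather than on the sample size.

\subsection{Designs attaining the lower bound}

\begin{theorem}\label{th:design}
There is an absolute constant $c_0>0$ with the following property. Let Assumption (A) hold, $p_0\ge2$, $p_0\le r\le p$ and $D\le c_0r$. Then there exists an $r\times p$ design $X$ with any $r$ columns linearly independent and $\tau[2p_0]\ge1/2$, such that
\begin{equation}\label{eq:easy}
R(X,p_0)\le C\,\frac{\cu}{\cl}\,(1+\omega^2)\,\Psi,
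\end{equation}
while for every $\kappa>16$ in (\ref{eq:pen}),
\begin{equation}\label{eq:bad}
R_{pen}(X,p_0)\ge c\,\frac{\cl}{\cu}\,\min(1,\omega^2)\,D .
\end{equation}
\end{theorem}

The idea is to give most columns some large entries, so that the constraint on $X\beta$ limits the coefficients. The obstacle is cancellation: the large entries of one column can be offset by many other columns with small coefficients. When the third term in (\ref{eq:psi}) is the smallest, a code with small pairwise overlaps avoids the problem. When the second term is the smallest, we stack expanders of growing degrees. Each of them makes cancellation expensive for coefficients of one order of magnitude.

\subsection{Minimaxity over well-conditioned designs}

Fix the exponential family, $C_0$, $\kappa>16$ and $0<\tau_0\le1/2$. In this subsection the constants in $\asymp$ and $\gtrsim$ may depend on these only. Let $\X$ be the class of designs with $p$ columns, rank $r$ and any number of rows, such that any $r$ columns are linearly independent and $\tau[2p_0]\ge\tau_0$. By Theorem \ref{th:design}, it is nonempty when $D\le c_0r$.

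\begin{corollary}\label{cor}
Let Assumption (A) hold, $2\le p_0\le r/2$ and $\X\ne\emptyset$. Then
\begin{enumerate}
\item $\displaystyle\inf_{X\in\X}R(X,p_0)\asymp\Psi$ \ and \ $\displaystyle\sup_{X\in\X}R(X,p_0)\asymp D$;
\item $\displaystyle\sup_{X\in\X}\frac{R_{pen}(X,p_0)}{R(X,p_0)}\asymp\frac D\Psi=\max\left\{1,\ \frac{r\lambda}{p},\ \frac{\Lambda}{p_0}\right\}$.
\end{enumerate}
In particular, along a sequence of such triples $(p,r,p_0)$, the estimator (\ref{eq:pen}) is of the minimax order uniformly over $\X$ if and only if
\begin{equation}\label{eq:iff}
\frac pr\gtrsim\ln\frac{pe}{p_0}\qquad\text{and}\qquad p_0\gtrsim\ln\left(e+\frac{r}{\ln(pe/p_0)}\right).
\end{equation}
The same condition is necessary and sufficient for $R(X,p_0)\asymp p_0\ln(pe/p_0)$ uniformly over $\X$.
\end{corollary}

\noindent{\bf Remark 1.} Condition (\ref{eq:iff}) holds if $p\ge r\ln r$ and $p_0\ge\ln r$, since then $\lambda\le3p/r$ and $\Lambda\le2p_0$. If $p\asymp r$, then $\Psi\asymp p_0$, so model selection can be free of charge. If $p=r^\gamma$ for a fixed $\gamma>1$, then $\Psi\asymp\min(p_0^2,\,p_0\ln p)$.

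\medskip
\noindent{\bf Remark 2.} The dependence on the width of $\Theta$ is sharp for $\omega\ge1$. Indeed, by (\ref{eq:upper}), (\ref{eq:lower}) and (\ref{eq:easy}), for $D\le c_0r$ the smallest minimax risk over $\X$ is then $\min(D,\omega^2\Psi)$ up to factors depending only on $\cu/\cl$ and $\tau_0$.

\medskip
\noindent{\bf Remark 3.} The restriction $p_0\ge2$ in (\ref{eq:lower}) is needed. Take a design with 2-sparse eigenvalues in $[0.9,1.1]$ and append the row $(1/2,\ldots,1/2)$. Then $\tau[2]\ge1/2$, and $\|\beta\|\le2C_0$ on $\cb(1)$. Hence $R(X,1)$ is bounded however large $p$ is.

\subsection{Example: logistic regression}

For Bernoulli responses with success probabilities in $[\delta,1-\delta]$, $0<\delta<1/2$, Assumption (A) holds with $a=1$, $C_0=\ln((1-\delta)/\delta)$, $\cu=1/4$ and $\cl=\delta(1-\delta)$. Fix $\delta$.

If all entries of $X$ are $\pm1$, then $\phi_{max}[p_0]\ge n$. Provided $\lambda\le n$, Theorem \ref{th:lower} gives $R(X,p_0)\gtrsim\tau[p_0]\,p_0\ln(pe/p_0)$ for all $2\le p_0\le r$, with no restriction of the type $p_0=o(\sqrt n)$.

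In particular, the minimax risk for a Hadamard design is of the order $p_0\ln(pe/p_0)$, whereas for the identity design it is of the order $p_0$. After normalization these designs have the same matrix $X^tX$. So, unlike in unconstrained Gaussian regression, $X^tX$ does not determine the rate. Corollary \ref{cor} shows how large the discrepancy between well-conditioned designs can be, and that it disappears under (\ref{eq:iff}).

\section{Possible extensions}\label{sec:ext}

The lower bounds remain true for any parameter interval containing $[-C_0,C_0]$, because enlarging $\Theta$ enlarges $\cb(p_0)$. They also apply to sparse aggregation (Rigollet, 2012; AG, Section 4.2). An oracle inequality over $\cb(p_0)$ covers the well-specified case, so its worst-case remainder is at least $R(X,p_0)$, whatever its leading constant.

We do not claim that the dependence on $\tau[p_0]$, on $\cu/\cl$ or on $\omega\to0$ is optimal. Also, the estimator behind (\ref{eq:easy}) is tailored to the design and uses $p_0$. It would be useful to have a simple design-dependent modification of (\ref{eq:pen}) that attains $R(X,p_0)$ adaptively on all well-conditioned designs.

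\section*{Appendix}

We write $k=p_0$ throughout. The first lemma is the usual reduction to testing.

\begin{lemma}\label{lem:fano}
Let $\beta_1,\ldots,\beta_N$, $N\ge2$, be $k$-sparse vectors with $\|X\beta_j\|_\infty\le1$ and
$0<d_1\le\|X(\beta_i-\beta_j)\|^2\le d_2$ for $i\ne j$. Then
$$
R(X,k)\ge\frac{\cl}{64\,\cu}\,d_1\min\left(\omega^2,\frac{\ln N}{d_2}\right).
$$
\end{lemma}

\begin{proof}
Take $t^2=\frac{a}{2\cu}\min(\omega^2,\ln N/d_2)\le C_0^2$. The vectors $t\beta_j$ belong to $\cb(k)$, and by (\ref{eq:equiv}) their pairwise divergences are at most $\frac14\ln N$. Every test between them therefore has maximal error probability at least $1/4$. This follows from Fano's inequality if $N\ge4$, and from Pinsker's inequality applied to one pair if $N\le3$.

Projecting the coordinates of an estimator onto $\Theta$ does not increase its loss, since the loss in coordinate $i$ is convex with minimum at $\theta_i$. So we may assume that $\widehat\theta\in\Theta^n$. When the nearest-point test errs, (\ref{eq:equiv}) shows that the loss is at least $\cl t^2d_1/(8a)$.
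\end{proof}

The next lemma finds many columns that are close to each other in the supremum norm. Its proof encodes each column by the steps of a perceptron-type iteration.

\begin{lemma}\label{lem:cluster}
Let $2\le k\le r$, $\phi_{max}[k]=1$ and $u=\Psi/k$. There exists $z\in\R^n$ such that at least $\frac p2e^{-\lambda/8}$ columns satisfy $\|X_j-z\|_\infty\le10/\sqrt u$.
\end{lemma}

\begin{proof}
Delete the zero rows of $X$. Let $w_i$ be the orthogonal projection of the $i$-th coordinate vector onto the column space of $X$, and let $h_i=\|w_i\|^2$. Then $0<h_i\le1$, $\sum_ih_i=r$, and $w_i^tx=x_i$ for every $x$ in the column space. Put $\mu=10/\sqrt u$.

A {\em record} is a finite multiset $\sigma$ of pairs $(i,\epsilon)$, where $i$ is a row and $\epsilon=\pm1$. Define
$$
z_\sigma=\mu\sum_{(i,\epsilon)\in\sigma}\frac{\epsilon\,w_i}{h_i},\qquad
W_\sigma=\mu^2\sum_{(i,\epsilon)\in\sigma}\frac1{h_i}.
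$$
Call $\sigma$ {\em short} if $W_\sigma\le1/k$, and let $N$ be the number of short records.

For a column $x$, start from the empty record. While $\sigma$ is short and $|(x-z_\sigma)_i|>\mu$ for some $i$, add one such $i$ to $\sigma$, together with the sign of $(x-z_\sigma)_i$. Each step increases $W_\sigma$ by $\mu^2/h_i\ge\mu^2$, so the process stops. The step decreases $\|x-z_\sigma\|^2$ by
$(2\mu|(x-z_\sigma)_i|-\mu^2)/h_i\ge\mu^2/h_i$. Hence the final record satisfies
\begin{equation}\label{eq:gain}
W_\sigma\le\|x\|^2-\|x-z_\sigma\|^2=2x^tz_\sigma-\|z_\sigma\|^2 .
\end{equation}
If it is short, then $\|x-z_\sigma\|_\infty\le\mu$. Otherwise we say that the column {\em fails}.

Suppose that $m\le k$ columns have the same final record $\sigma$, and let $\bar x$ be their average. Averaging (\ref{eq:gain}) gives
$$
W_\sigma\le2\bar x^tz_\sigma-\|z_\sigma\|^2\le\|\bar x\|^2\le1/m .
$$
So a record that is not short is final for fewer than $k$ columns. By the same inequality, their number is then at most $1/W_\sigma\le h_i/\mu^2$, for any $i$ occurring in $\sigma$. The final record of a failing column is a short record with one pair $(i,\epsilon)$ added. Summing over these choices, the number of failing columns is at most
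\begin{equation}\label{eq:fail}
2N\sum_i\frac{h_i}{\mu^2}=\frac{Nru}{50}.
\end{equation}
It suffices to show that $N\le e^{\lambda/8}$ and that (\ref{eq:fail}) is at most $p/2$. At least $p/(2N)$ columns then share a short final record.

If $u<100k$, only the empty record is short. Then $N=1$, and (\ref{eq:fail}) is at most $p/50$ because $u\le p/r$.

Let $u\ge100k$. Since $u\le\min(\lambda,k\lambda/\Lambda)$, we have $\lambda\ge100$ and $\Lambda\le\lambda/100$. A record is short when $\sum1/h_i\le d$, where $d=u/(100k)\le\lambda/(100\Lambda)$. For $t\ge1$, summation over the multiplicities of all pairs yields
$$
N\le e^{td}\prod_i(1-e^{-t/h_i})^{-2}\le\exp(td+4re^{-t}).
$$
Here we used $e^{-t/h}\le he^{-t}$ for $0<h\le1$, and $-\ln(1-y)\le2y$ for $0\le y\le1/e$. Take $t=5\Lambda$. As $r\le\lambda e^\Lambda$ and $\Lambda\ge1$, we get $\ln N\le\lambda/20+4e^{-4}\lambda\le\lambda/8$. Finally, (\ref{eq:fail}) is at most
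$\lambda^2e^{\lambda/8+\lambda/100}/50\le e^{\lambda-1}/2\le p/2$.
\end{proof}

Denote Shannon entropy, with natural logarithms, by $H$. The point of the following bound is that it has no factor $\ln(1/v)$ for small $v$.

\begin{lemma}\label{lem:entropy}
Let $S$ be a finite sum of independent centered random variables, each at most $1/4$ in absolute value, and let $v=\E S^2$. Let $Z$ be the integer nearest to $S$, with ties resolved towards zero. Then $H(Z)\le200v$.
\end{lemma}

\begin{proof}
Put $P_j=P(Z=j)$, and suppose first that $8ev\le1/2$. Bennett's inequality implies $P(\pm S\ge t)\le(4ev/t)^{4t}$. With $t=|j|-1/2$ this gives $P_j\le(8ev)^{2|j|}$ for $j\ne0$. Since $-P_0\ln P_0\le1-P_0$ and $y\ln(e/y)\le2\sqrt y$,
$$
H(Z)\le\sum_{j\ne0}P_j\ln\frac e{P_j}\le4\sum_{j\ge1}(8ev)^j\le64ev .
$$
If $8ev>1/2$, compare the law of $Z$ with the one proportional to $e^{-j^2}$. As $|Z|\le2|S|$,
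$$
H(Z)\le\E Z^2+\ln\sum_je^{-j^2}\le4v+1\le(4+16e)v.\qedhere
$$
\end{proof}

\subsection*{Proof of Theorem \ref{th:lower}}

\noindent{\em Step 1: the first statement.} Let $V$ be the span of $k$ linearly independent columns and $g$ a standard Gaussian vector in $V$. The variances $v_i$ of its coordinates satisfy $v_i\le1$ and $\sum_iv_i=k$. The inequality of \v{S}id\'ak (1967) states that $P(\|g\|_\infty\le t)\ge\prod_iP(|g_i|\le t)$ for any centered Gaussian vector. With Chebyshev's inequality it gives
$$
P(\|g\|_\infty\le2)\ge\prod_i(1-v_i/4)\ge e^{-k/3}.
$$
Also $P(\|g\|^2>9k)\le2^{k/2}e^{-9k/4}\le e^{-1.9k}$. So the set $\{x\in V:\|x\|_\infty\le2,\ \|x\|^2\le9k\}$ has Gaussian measure at least $e^{-k}$. Bounding the density by its maximum, any ball of radius $\sqrt k/15$ in $V$ has measure at most $(e/225)^{k/2}\le e^{-2k}$. Hence this set contains at least $e^k$ points at mutual distances at least $\sqrt k/15$. Halve these points and apply Lemma \ref{lem:fano} with $d_1=k/900$ and $d_2=9k$.

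\medskip
\noindent{\em Step 2: a random sparse vector.} If $\lambda<8$, then $D\le8k$ and the other two statements follow from the first. Assume therefore that $\lambda\ge8$, $k\ge2$ and $\tau[k]>0$. Rescaling $X$ does not change the risk, so let $\phi_{max}[k]=1$. Put $u=\Psi/k$ for the second statement and $u=\min(\lambda,1/\max x_{ij}^2)$ for the third. In both cases $u\le\lambda$, and there are a vector $z$ and an index set $J$ with
$$
|J|\ge\frac p2e^{-\lambda/8},\qquad \|X_j-z\|_\infty\le\frac{10}{\sqrt u}\quad(j\in J).
$$
In the first case this is Lemma \ref{lem:cluster}. In the second, take $z=0$ and all the columns.

Let $m=\lfloor k/2\rfloor$. Choose $m$ disjoint subsets of $J$, each of size
$$
q=\lfloor|J|/m\rfloor\ge\lfloor e^{7\lambda/8-1}\rfloor\ge e^{\lambda/2}.
$$
A {\em word} $(j_1,\ldots,j_m)$ consists of one index from each subset. We identify it with the vector $\beta$ equal to $\alpha=\sqrt u/80$ at these indices and to zero elsewhere. Draw a word uniformly at random and set $S=X\beta-\E X\beta$. Each coordinate $S_i$ is a sum of $m$ independent centered terms bounded by $20\alpha/\sqrt u=1/4$. Moreover, $\sum_i\E S_i^2\le\alpha^2m$, because the columns have norm at most one.

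\medskip
\noindent{\em Step 3: many words in one cube.} Round each coordinate of $S$ to obtain an integer vector $Z$. By subadditivity of entropy and Lemma \ref{lem:entropy},
$$
H(Z)\le200\alpha^2m=\frac{um}{32}\le\frac m{16}\ln q .
$$
The most likely value of $Z$ has probability at least $e^{-H(Z)}$. Thus at least $q^{15m/16}$ words give the same $Z$, and any two of them satisfy $\|X(\beta-\beta')\|_\infty\le1$.

\medskip
\noindent{\em Step 4: packing.} At most $2^mq^{m/2}$ words differ from a given word in at most $m/2$ positions. From the words found in Step 3 we can therefore select greedily $\beta_1,\ldots,\beta_N$ that differ pairwise in more than $m/2$ positions, where
$$
N\ge2^{-m}q^{7m/16}\ge q^{m/4}\ge e^{m\lambda/8}.
$$
The middle inequality holds since $q\ge e^4$. The vectors $\beta_j-\beta_1$ are $k$-sparse and satisfy $\|X(\beta_j-\beta_1)\|_\infty\le1$. Their pairwise differences are also $k$-sparse, with squared norms between $\alpha^2m$ and $2\alpha^2m$. Lemma \ref{lem:fano}, with $d_1=\tau[k]\alpha^2m$ and $d_2=2\alpha^2m$, yields
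$$
R(X,k)\ge\frac{\cl}{64\,\cu}\,\tau[k]\,m\,\min\left(\frac{\omega^2u}{6400},\frac\lambda{16}\right).
$$
Since $m\ge k/3$, both statements follow. \qed

\subsection*{Proof of Theorem \ref{th:design}}

We use two known facts.

\begin{itemize}
\item For an absolute constant $C_G\ge1$ and all $k\le p/2$, there is a matrix $G$ with $p$ columns, $n_G=\lceil C_GD\rceil$ rows and entries $\pm n_G^{-1/2}$, whose $2k$-sparse eigenvalues lie in $[0.9,1.1]$ (Baraniuk {\em et al.}, 2008, Theorem 5.2).
\item If a 0--1 matrix has at most $\rho$ ones in each row and each column, $\rho\ge2$, its entries can be given signs so that its operator norm is at most $2\sqrt{\rho-1}$. This is Theorem 5.3 of Marcus, Spielman \& Srivastava (2015) for a bipartite graph, since a tree of maximal degree at most $\rho$ has spectral radius at most $2\sqrt{\rho-1}$.
\end{itemize}

Choose $c_0$ so small that $D\le c_0r$ implies $n_G\le r/2$ and $2D\le r/4$.

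The next lemma provides one layer of the construction. The counting of collisions in its proof is borrowed from Berinde {\em et al.} (2008).

\begin{lemma}\label{lem:expander}
Let $3\le\Delta\le\rho$ be integers with $e^3\Delta^2\rho^2k/p\le1/3$. There is a matrix $A$ with $p$ columns, at most $2\Delta p/\rho$ rows and operator norm at most $2\sqrt\rho$, such that for every $k$-sparse $\beta$ and every $y\ge\|A\beta\|_\infty$,
\begin{equation}\label{eq:excess}
\sum_j(|\beta_j|-y)_+\le\frac{2}{\Delta-2}\|\beta\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Split $p$ positions into $\lceil p/\rho\rceil\le2p/\rho$ cells of size at most $\rho$. Take $\Delta$ copies of this partition, and in each copy assign the column indices to the positions by an independent uniform permutation. Every cell defines a row, the indicator of the indices assigned to it. The resulting matrix has $\Delta$ ones in each column and at most $\rho$ ones in each row.

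Fix a set of $j\le k$ columns and reveal their $\Delta j$ positions one by one. Given the past, a position falls into an already occupied cell with probability at most $j\rho/(p-j)\le2j\rho/p$. The probability that some set of size $j$ has at least $2j$ such collisions is at most
$$
\binom pj\binom{\Delta j}{2j}\left(\frac{2j\rho}p\right)^{2j}\le\left(\frac{e^3\Delta^2\rho^2j}{p}\right)^j\le3^{-j}.
$$
So there is a realization in which any $j\le k$ columns meet at least $(\Delta-2)j$ rows. Let $A$ be a signing of it with norm at most $2\sqrt\rho$.

Relabel the columns so that $|\beta_1|\ge\cdots\ge|\beta_k|$ and the other entries of $\beta$ vanish. For $j\le k$, let $c_j$ be the number of rows met both by column $j$ and by an earlier column. Then $c_1+\cdots+c_j\le2j$. Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{j\le k}c_jf_j\le2\sum_{j\le k}f_j\qquad\text{whenever } f_1\ge\cdots\ge f_k\ge0 .
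\end{equation}
If $j$ is the first column meeting a given row, then $(|\beta_j|-y)_+$ is at most the sum of $|\beta_l|$ over the other columns meeting that row. Summing over the rows,
$$
\sum_{j\le k}(\Delta-c_j)(|\beta_j|-y)_+\le\sum_{l\le k}c_l|\beta_l| .
$$
Applying (\ref{eq:abel}) on both sides proves (\ref{eq:excess}).
\end{proof}

We now construct the main block of the design. Expanders at several scales were combined for a different purpose, almost Euclidean subspaces of $\ell_1$, by Guruswami, Lee \& Razborov (2010).

\begin{lemma}\label{lem:block}
Under the conditions of Theorem \ref{th:design}, there is a matrix $X^\circ$ with $p$ columns, at most $3r/4$ rows and $2k$-sparse eigenvalues in $[3/4,5/4]$, such that every $k$-sparse $\beta$ with $\|X^\circ\beta\|_\infty\le1$ satisfies
\begin{equation}\label{eq:huber}
\sum_j\min(\beta_j^2,\sqrt\lambda\,|\beta_j|)\le C_1\Psi
\end{equation}
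for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Let $u=\Psi/k\ge1$, and let $K\ge160$ be a sufficiently large absolute constant. By (\ref{eq:psi}), one of three cases occurs.

\medskip
\noindent{\sc Case 1.} $u\ge\lambda/K$.

Take $X^\circ=G$. Then $\|\beta\|^2\le n_G/0.9\le CD\le CK\Psi$.

\medskip
\noindent{\sc Case 2.} $u=k\lambda/\Lambda<\lambda/K$.

Here we use the standard passage from a code to an incoherent matrix (see, e.g., DeVore, 2007). We have $\Lambda>Kk$, so $\Lambda\le\ln(pe)=\lambda+\ln k\le\lambda+\Lambda/2$. Hence $\Lambda\le2\lambda$ and $\ln p\le2\lambda$. Put
$$
s=\lceil8\lambda/\Lambda\rceil\le10\lambda/\Lambda,\qquad \Delta=8ks\le80u\le\lambda/2,\qquad Q=\lfloor r/\lambda\rfloor .
$$
For large $K$ we have $Q\ge e^\Lambda-4\ge8ek\,e^{\Lambda/2}$. Take $\Delta$ groups of $Q$ rows, at most $r/2$ rows in total. For each column and each group independently, put $\Delta^{-1/2}$ in a uniformly chosen row of the group and zeros in the others. Two given columns share at least $s$ rows with probability at most
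$$
\binom\Delta sQ^{-s}\le(8ek/Q)^s\le e^{-4\lambda}\le p^{-2}.
$$
So for some realization $X^\circ$, the columns are unit vectors with inner products at most $s/\Delta=1/(8k)$. By Gershgorin's theorem its $2k$-sparse eigenvalues lie in $[3/4,5/4]$. The vector $X^\circ\beta$ has at most $k\Delta$ nonzero entries, and therefore $\|\beta\|^2\le\frac43k\Delta\le107\Psi$.

\medskip
\noindent{\sc Case 3.} $u=p/r<\lambda/K$.

Now $\lambda>K$. Let $T$ be the smallest integer with $8^T\ge\sqrt\lambda$. For $t=1,\ldots,T$ put
$$
\Delta_t=16^t,\qquad \rho_t=\lceil8\cdot32^tu\rceil,\qquad y_t=20\cdot8^t\sqrt u .
$$
Then $\Delta_t\rho_t\le9\cdot512^tu\le C\lambda^{5/2}$, while $k/p=e^{1-\lambda}$. For large $K$, Lemma \ref{lem:expander} thus applies to each pair $(\Delta_t,\rho_t)$ and gives a matrix $A_t$. Let $X^\circ$ consist of the rows of $G,A_1/y_1,\ldots,A_T/y_T$.

The matrices $A_t$ have at most $\sum_t2\Delta_tp/\rho_t\le\frac r4\sum_t2^{-t}\le r/4$ rows in total. The squared operator norms of $A_t/y_t$ sum to at most
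$$
\sum_t\frac{4\rho_t}{y_t^2}\le\frac{36}{400}\sum_t2^{-t}\le0.09 .
$$
So $X^\circ$ has at most $3r/4$ rows, and its $2k$-sparse eigenvalues lie in $[0.9,1.19]$.

Let $\beta$ be $k$-sparse with $\|X^\circ\beta\|_\infty\le1$, and define the nonincreasing function $F(y)=\sum_j(|\beta_j|-y)_+$. Since $\|A_t\beta\|_\infty\le y_t$, inequality (\ref{eq:excess}) gives $F(y_t)\le3\cdot16^{-t}\|\beta\|_1$. In particular, $\|\beta\|_1\le ky_1+F(y_1)$ implies $\|\beta\|_1\le2ky_1$. For $x\ge0$ we have $\min(x^2,\sqrt\lambda\,x)\le2\int_0^{\sqrt\lambda}(x-y)_+\,dy$. As $y_T\ge\sqrt\lambda$, the left-hand side of (\ref{eq:huber}) is at most
$$
2\int_0^{y_T}F(y)\,dy\le2y_1\|\beta\|_1+2\sum_{t=1}^{T-1}y_{t+1}F(y_t)
\le2y_1\|\beta\|_1\Big(1+3\sum_{t\ge1}2^{-t}\Big)\le16ky_1^2\le C\Psi.\qedhere
$$
\end{proof}

The rest of the proof of the theorem has three steps.

\medskip
\noindent{\em Step 1: a design with a small minimax risk.} Let $m=\lceil\lambda\rceil$. Form a block-diagonal matrix $X^*$ as follows. Its first block consists of the first $p-k$ columns of $X^\circ$. Its second block has $k$ columns with disjoint supports of size $m$ and nonzero entries $m^{-1/2}$. These blocks use at most $3r/4+2D\le r$ rows, and we add zero rows to reach $r$. The $2k$-sparse eigenvalues of $X^*$ lie in $[3/4,5/4]$. We estimate the blocks separately, and use the estimate $0$ on the zero rows.

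Let $\beta\in\cb(k)$ for the design $X^*$, and let $\gamma$ be $\beta/C_0$ with its last $k$ entries set to zero. The natural parameter of the first block is $\theta^\circ=C_0X^\circ\gamma$. Round the entries of $\gamma/\sqrt\lambda$ towards zero to get an integer vector $\nu$. By (\ref{eq:huber}),
$$
\|\gamma-\sqrt\lambda\,\nu\|^2\le C_1\Psi,\qquad \lambda\|\nu\|_1\le C_1\Psi .
$$
The number of vectors in $\mathbb Z^p$ satisfying the second inequality is at most
$$
e^{C_1\Psi}\Big(\sum_{j\in\mathbb Z}e^{-\lambda|j|}\Big)^p\le\exp(C_1\Psi+4pe^{-\lambda})\le e^{(C_1+2)\Psi}.
$$
For each of them, project the coordinates of $C_0\sqrt\lambda\,X^\circ\nu$ onto $\Theta$. Call the resulting finite set $\mathcal N$. Since $\gamma-\sqrt\lambda\,\nu$ is $k$-sparse, (\ref{eq:equiv}) gives $\min_{\zeta\in\mathcal N}KL(\theta^\circ,\zeta)\le C_1\omega^2\Psi$.

Let $\widehat\zeta$ maximize the likelihood of the first block over $\mathcal N$. We bound its risk by the argument of Barron \& Cover (1991). Put
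$$
B(\zeta)=-\ln\E\sqrt{f_\zeta/f_{\theta^\circ}}
=\frac1a\sum_i\left\{\frac{b(\theta_i^\circ)+b(\zeta_i)}2-b\Big(\frac{\theta_i^\circ+\zeta_i}2\Big)\right\}.
$$
Then $B(\zeta)\ge\frac{\cl}{8a}\|\theta^\circ-\zeta\|^2\ge\frac{\cl}{4\cu}KL(\theta^\circ,\zeta)$. Bounding one term by the sum over $\mathcal N$ gives
$\E\,e^{B(\widehat\zeta)}(f_{\widehat\zeta}/f_{\theta^\circ})^{1/2}\le|\mathcal N|$. By Jensen's inequality and the definition of $\widehat\zeta$,
$$
\E B(\widehat\zeta)\le\ln|\mathcal N|+\frac12\min_{\zeta\in\mathcal N}KL(\theta^\circ,\zeta)\le C(1+\omega^2)\Psi .
$$

The second block consists of $k$ groups of $m$ observations, each group with a common parameter $\vartheta\in\Theta$. Define $\widehat\vartheta$ by letting $b'(\widehat\vartheta)$ be the projection of the group mean onto $b'(\Theta)$. The loss of the group is
$$
\frac ma\int_\vartheta^{\widehat\vartheta}(b'(t)-b'(\vartheta))\,dt\le\frac{m}{2a\cl}\big(b'(\widehat\vartheta)-b'(\vartheta)\big)^2 .
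$$
Its expectation is at most $\cu/(2\cl)$, since the group mean has variance at most $a\cu/m$. As $k\le\Psi$, the combined estimator $\widehat\theta\in\Theta^r$ has maximal risk at most $C(\cu/\cl)(1+\omega^2)\Psi$ for the design $X^*$.

\medskip
\noindent{\em Step 2: general position.} The $r\times p$ matrices with any $r$ columns independent form a dense set. Choose such an $X$ within operator distance $\eta$ of $X^*$. For small $\eta$ its $2k$-sparse eigenvalues lie in $[2/3,4/3]$, so $\tau[2k]\ge1/2$.

If $\beta\in\cb(k)$ for $X$, then $\|\beta\|\le C_0\sqrt{2r}$. With $\epsilon=\eta\sqrt{2r}$, the vector $\beta'=\beta/(1+\epsilon)$ belongs to $\cb(k)$ for $X^*$, and $\|X\beta-X^*\beta'\|_\infty\le2\epsilon C_0$. The risk of the fixed estimator $\widehat\theta$ is uniformly continuous in $\theta\in\Theta^r$. Indeed, the loss is bounded and uniformly continuous, and the law of the data is continuous in total variation by (\ref{eq:equiv}) and Pinsker's inequality. Hence (\ref{eq:easy}) holds for $X$ when $\eta$ is small enough.

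\medskip
\noindent{\em Step 3: the risk of the penalized estimator.} Let $\beta$ be equal to $\alpha$ on the last $k$ coordinates and to zero elsewhere, where
$$
\alpha^2=\frac{a}{2\cu}\min(1,\omega^2)\,\lambda .
$$
Since $\|X^*\beta\|_\infty\le C_0/\sqrt2$, we have $\beta\in\cb(k)$ for $X$ when $\eta$ is small. Also $\theta=X\beta$ satisfies $\cu\|\theta\|^2/a\le D$.

Let $\xi=Y-\E Y$, and let $\Pi_M$ be the orthogonal projection onto the span of the columns in $M$. For $\zeta\in\Theta^r$ in this span, strong convexity of $b$ gives
\begin{align}
\ell(\zeta)-\ell(0)&\le\frac1a\Big\{(Y-b'(0)\mathbf 1)^t\zeta-\frac\cl2\|\zeta\|^2\Big\}
\le\frac{\|\Pi_M(Y-b'(0)\mathbf 1)\|^2}{2a\cl}\notag\\
&\le\frac{\|\Pi_M\xi\|^2+\cu^2\|\theta\|^2}{a\cl}\le\frac{\cu}{\cl}\Big(\frac{\|\Pi_M\xi\|^2}{a\cu}+D\Big).\label{eq:lr}
\end{align}
Because $b''\le\cu$ on $\R$, we have $\E e^{w^t\xi}\le e^{a\cu\|w\|^2/2}$ for all $w$. Integrating over $w\sim N(0,\Pi_M/(2a\cu))$ yields
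$\E\exp\{\|\Pi_M\xi\|^2/(4a\cu)\}\le2^{|M|/2}$. The models of size $j$ have at most $e^{\pi(j)}$ different spans, and $\pi(j)\ge j$. Therefore, with probability at least
$$
1-\sum_{j=1}^r2^{j/2}e^{-2\pi(j)}\ge\frac34,
$$
we have $\|\Pi_M\xi\|^2\le12a\cu\,\pi(|M|)$ for all $M$ with $|M|\le r$.

On this event, compare $\widehat M$ with the empty model in (\ref{eq:pen}). By (\ref{eq:lr}), $16\pi(|\widehat M|)\le12\pi(|\widehat M|)+D$, that is, $\pi(|\widehat M|)\le D/4$. Since $\pi(j)\ge D/2$ for $k/2\le j\le r$, it follows that $|\widehat M|<k/2$. Then $\widehat\beta_{\widehat M}-\beta$ is $2k$-sparse and has squared norm at least $\alpha^2k/2$. By (\ref{eq:equiv}),
$$
R_{pen}(X,k)\ge\frac34\cdot\frac{\cl}{2a}\cdot\frac23\cdot\frac{\alpha^2k}2=\frac{\cl}{16\,\cu}\min(1,\omega^2)\,D,
$$
which is (\ref{eq:bad}). \qed

\subsection*{Proof of Corollary \ref{cor}}

Since $\tau[k]\ge\tau[2k]$, Theorem \ref{th:lower} and (\ref{eq:upper}) give $\Psi\lesssim R(X,k)\le R_{pen}(X,k)\lesssim D$ for all $X\in\X$.

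If $D>c_0r$, then $p/r>c_0e^{\lambda-1}/\lambda\ge c_0\lambda/2$ and $\Lambda\le\ln(e+k/c_0)\le Ck$. So $\Psi\asymp D$, and there is nothing more to prove.

If $D\le c_0r$, the design of Theorem \ref{th:design} belongs to $\X$ and has $R\lesssim\Psi$ and $R_{pen}/R\gtrsim D/\Psi$. To obtain a design with $R\gtrsim D$, pad $G$ with zero rows to size $r\times p$ and perturb it slightly into general position. The result lies in $\X$ and has $\phi_{max}[k]/\max x_{ij}^2\ge n_G/2\ge\lambda$, so the third statement of Theorem \ref{th:lower} applies. Finally, (\ref{eq:iff}) is the condition $\Psi\asymp D$. \qed

\subsection*{Proof of Proposition \ref{prop}}

1. Let $v$ be an $(r+1)$-sparse unit vector with $Xv=0$, supported in the first $r+1$ coordinates. For some $j\le r+1$ we have $v_j^2\le1/(r+1)$. Setting this entry to zero gives an $r$-sparse $\beta$ with $\|\beta\|^2=1-v_j^2$ and $\|X\beta\|^2=v_j^2\|X_j\|^2\le v_j^2\phi_{max}[r]$. Hence $\tau[r]\le v_j^2/(1-v_j^2)\le1/r$.

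\medskip
\noindent 2. Under the containment assumption, the sum of any $k$ entries of a row is at most $\eta=C_0/\alpha_0$ in absolute value. Order the entries of a row as $y_1\ge\cdots\ge y_p$. Then $y_k\le\eta/k$ and $y_{p-k+1}\ge-\eta/k$. Since $2k\le p$, the $k$ largest entries are all at least $-\eta/k$. Their sum is at most $\eta$, so their $\ell_1$-norm is at most $3\eta$. The same holds for the $k$ smallest entries, and the remaining ones are bounded by $\eta/k$ in absolute value. Thus each row has squared norm at most $\eta^2(18+p/k^2)$, and
$$
p\,\phi_{min}[2k]\le\sum_{i,j}x_{ij}^2\le n\eta^2(18+p/k^2).
$$
Substituting $\eta^2=\omega^2\phi_{max}[2k]/(c'\lambda)$ completes the proof. \qed

\end{document}
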